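\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\epsilon}
\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\conp}{\mathrm{coNP}}
\newcommand{\zpp}{\mathrm{ZPP}}
\newcommand{\tight}{\mathrm{tight}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\conv}{\mathrm{conv}}

\title{The Communication Complexity of Convex Feasibility\\ and Multiclass Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two parties each hold $n$ convex polytopes in $\R^d$ and want to know whether all of them have a common point. They communicate in the model of Kane, Livni, Moran and Yehudayoff, where a message is either a bit or an item of the sender's input. We determine the randomized complexity of this problem up to a factor of $\log d$. A zero-error protocol has expected cost $O(d^2\log n)$, and for $n\ge d^2$ every bounded-error protocol sends $\Omega(d^2\log n/\log d)$ polytopes. Without randomness, nothing improves on sending one party's whole input, already in the plane. Both lower bounds hold for every finite budget of additional bits.

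It follows that the equality $\p=\np\cap\conp$, known for realizability problems with binary labels, fails with countably many labels. This answers a question of Kane et al. We prove that the equality which holds for every label set is $\zpp=\np\cap\conp$.

The lower bounds rest on a geometric lemma that lets many search problems share the same coordinates, at a price of three new coordinates each.
\end{abstract}

\tableofcontents

\section{Introduction}

Convex problems have short certificates. If finitely many convex sets in $\R^d$ have no common point, then by Helly's theorem some $d+1$ of them have none. If they are compact and do have a common point, then $d$ of them single one out. When the sets are stored in different places, the cost of solving the problem is the cost of finding such a certificate.

Kane, Livni, Moran and Yehudayoff~\cite{KLMY} introduced a two-party model for questions of this kind, in which sending an input item costs as much as sending a bit. They studied \emph{realizability}: is there a hypothesis in a given class that fits the examples of both parties? For binary labels they proved that short certificates can always be found efficiently, that is, $\p=\np\cap\conp$. For half-spaces in $\R^d$, where realizability is linear programming, they placed the cost between $\tilde\Omega(d+\log n)$ and $\tilde O(d^3\log n)$. They asked for the right dependence on the dimension, and whether $\p=\np\cap\conp$ survives when there are many labels.

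We answer the second question, and we answer the first for general convex polytopes as constraints. In the \emph{convex feasibility} problem, Alice and Bob each hold $n$ polytopes in $\R^d$ and must decide whether all $2n$ have a common point.
\begin{itemize}
\item \textbf{Randomized protocols.} For $n\ge d^2$ the complexity lies between $\Omega(d^2\log n/\log d)$ and $O(d^2\log n)$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). So finding a Helly certificate costs quadratically more than presenting one.
\item \textbf{Deterministic protocols.} Exactly $n$ polytopes must be sent, in every dimension $d\ge2$ (Theorem~\ref{thm:det}).
\item \textbf{Multiclass realizability.} With arbitrary label sets, $\p\subsetneq\zpp=\np\cap\conp$ (Theorems~\ref{thm:sep} and~\ref{thm:zpp}). The separating class has certificates of constant size and linear deterministic complexity.
\end{itemize}
The lower bounds count only the polytopes that are sent. They remain true if the parties may also exchange any number of bits that is bounded in terms of $d$ and $n$.

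Our hard instances consist of polytopes with many facets. The lower bound therefore does not settle the original question of~\cite{KLMY} about \emph{convex set disjointness}, which corresponds to the case where every constraint is a single half-space.

\paragraph{Related work.}
The standard approach to these problems is Clarkson's reweighting algorithm~\cite{Cla}. A direct implementation sends $O(d^3\log n)$ constraints. Assadi, Karpov and Zhang~\cite{AKZ} adapted it to LP-type problems in streaming and distributed models, and proved a tradeoff between rounds and communication in the plane. Vempala, Wang and Woodruff~\cite{VWW} studied the bit complexity of distributed linear programming. For convex set disjointness over a fixed domain of $n$ points, Braverman, Kol, Moran and Saxena~\cite{BKMS} proved bounds of $\tilde O(d^2\log n)$ and $\Omega(d\log n)$ bits. A lower bound on bits does not by itself limit protocols that send whole constraints, since one constraint can carry arbitrarily many bits.

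Chazelle and Matou\v{s}ek~\cite{CM} derandomized Clarkson's algorithm using $\eps$-nets, under an assumption that bounds a VC dimension. The deterministic protocols of~\cite{KLMY} also use $\eps$-nets. Theorem~\ref{thm:det} shows that small certificates alone do not allow derandomization. For binary labels, Chernikov~\cite{Che} recently showed that every class of finite VC dimension is in $\np$, which completes the combinatorial description of $\p$, $\np$ and $\conp$ begun in~\cite{KLMY}.

Our proofs borrow several ideas. The protocol combines Clarkson's doubling rule with the sampling lemma of G\"artner and Welzl~\cite{GW}, and with the partition of the cube into intervals that a nondegenerate problem induces~\cite{BG}. The lower bounds hide values in inner products~\cite{CG,DDV} and then pass to query complexity, as lifting theorems do~\cite{GPW}. They store a witness at a secret address, as cheat sheets do~\cite{ABK}. Their nested geometry is inspired by the planar construction in~\cite{KLMY}. The device of letting a hypothesis output its own name as a label appears, for example, in~\cite{Pab}.

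\section{Model and Main Results}

\subsection{Communication Model}

Each party receives a list of items. A deterministic protocol is a tree. Each internal node specifies the speaker, and whether the message is a bit or an item. The message is a function of the node and of the speaker's input, and an item must be taken from that input. The leaves are labelled by outputs. The \emph{cost} of a run is its number of messages.

For lower bounds we count the two resources separately. A \emph{$(t,M)$-protocol} sends at most $t$ items and at most $M$ bits on every input of the size under consideration. A randomized $(t,M)$-protocol is a distribution over deterministic ones, so its coins are public.

Our upper bounds use \emph{zero-error} protocols. These have private coins only, are always correct, and are measured by their expected cost on the worst input. Logarithms are in base two unless another base is shown.

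\subsection{Convex Feasibility}

A \emph{polytope} is the convex hull of a finite, possibly empty, set of points. In convex feasibility with parameters $(d,n)$, each party receives $n$ polytopes in $\R^d$. The output must say whether the $2n$ polytopes have a common point.

Our main result is the following lower bound.

\begin{theorem}[Randomized protocols: lower bound]\label{thm:lower}
There is a constant $c>0$ such that for all $d\ge2$, $n\ge d^2$ and $M<\infty$, every randomized $(t,M)$-protocol for convex feasibility with error at most $1/3$ satisfies
\[
t\ \ge\ c\,\frac{d^2\log n}{\log d}.
\]
\end{theorem}

For example, when $n=d^2$ a constant fraction of the input must be sent. The bound is optimal up to the factor $\log d$.

\begin{theorem}[Randomized protocols: upper bound]\label{thm:upper}
For all $d\ge1$ and $n\ge2$, convex feasibility has a zero-error protocol of expected cost $O(d^2\log n)$.
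\end{theorem}

Alice can always send her $n$ polytopes and let Bob announce the answer. A deterministic protocol cannot save even one of them.

\begin{theorem}[Deterministic protocols]\label{thm:det}
For all $n\ge1$ and $M<\infty$, every deterministic $(t,M)$-protocol for convex feasibility in $\R^2$ satisfies $t\ge n$. This holds even if all vertices have rational coordinates.
\end{theorem}

Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}. Theorems~\ref{thm:lower} and~\ref{thm:det} are proved in Appendix~\ref{app:lower}.

\subsection{Realizability Problems}

Let $\cH\subseteq\cY^{\cX}$ be a nonempty class with an arbitrary label set $\cY$. The items are now examples $(x,y)\in\cX\times\cY$. A sample is \emph{realizable} if some $h\in\cH$ fits all its examples. Alice holds a sample $S_a$ and Bob holds a sample $S_b$, and they must decide whether the joint sample is realizable. Here $n$ denotes the size of the joint sample.

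The problem has \emph{proofs of length $T(n)$} if there are predicates $\mathsf A$ and $\mathsf B$ with two properties.
\begin{enumerate}
\item Every realizable input of size $n$ has a string $\Pi$ of length $T(n)$, consisting of bits and of examples from the input, such that $\mathsf A(S_a,\Pi)$ and $\mathsf B(S_b,\Pi)$ both hold.
\item For a non-realizable input of size $n$, no string of $T(n)$ bits and examples satisfies both predicates.
\end{enumerate}
\emph{Refutations} are defined by exchanging realizable and non-realizable inputs. As noted in~\cite{KLMY}, bits can be encoded by examples at a constant-factor cost.

\begin{definition}
A class is in $\p$ if its realizability problem has a deterministic protocol of cost $\mathrm{polylog}(n)$, and in $\zpp$ if it has a zero-error protocol of expected cost $\mathrm{polylog}(n)$. It is in $\np$ if it has proofs of length $\mathrm{polylog}(n)$, and in $\conp$ if it has refutations of length $\mathrm{polylog}(n)$.
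\end{definition}

\begin{theorem}[$\p\neq\np\cap\conp$]\label{thm:sep}
There is a class with a countable domain and a countable label set that has proofs and refutations of constant length, while every deterministic protocol for it has cost at least $\lfloor n/2\rfloor$ on inputs of size at most $n$.
\end{theorem}

Randomness is exactly what is missing.

\begin{theorem}[$\zpp=\np\cap\conp$]\label{thm:zpp}
Over every domain and label set, a class is in $\zpp$ if and only if it is in $\np\cap\conp$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:real}.

\section{Proof Techniques Overview}

\subsection{Recycling a Random Sample}

The parties keep a common pool of constraints, in which constraint $i$ appears independently with probability $p_i$. They compute the optimum of the pool and double the probability of every constraint that it violates. One of the $d+1$ constraints of a certificate is doubled in every round, so there are $O(d\log n)$ rounds.

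Drawing a new pool in every round would be too expensive. However, the optimum reveals only that the tight constraints are in the pool and that the violated ones are not. It suffices to toss the coins of these constraints again. This restores independence and costs $O(d)$ in expectation.

\subsection{Hiding Values from Bits}

A \emph{box} is a pair of long vectors, one for each party, and its value is their inner product. A bounded number of bits reveals almost nothing about that value. Each polytope in our instances depends on its owner's halves of certain boxes. Sending it reveals at most the values of these boxes, so a protocol behaves like an algorithm that makes one query per polytope.

For Theorem~\ref{thm:det}, the boxes hide an ordering of $[n]$. A query $i$ reveals the ordering up to $i$, and the answer is stored with the last element. Random queries reach the last element in $O(\log n)$ steps. Against a deterministic algorithm, an adversary makes each query the earliest element not yet seen.

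\subsection{Many Searches in Few Dimensions}

For Theorem~\ref{thm:lower}, consider first the search for the one box of value $1$ among $N$ boxes. We give three coordinates to each box. The polytopes of a box of value $0$ meet in a region that depends on the contents of that box, so a common point has to record the contents of all $N$ boxes. This uses about $3N$ dimensions and forces about $N$ queries.

To get a quadratic bound, we run $N$ searches in the \emph{same} coordinates, at decreasing scales. Each search takes place near a point chosen by the earlier ones. That point must be pinned down by a constant number of constraints per search, since the whole certificate can have only $O(N)$ constraints. It must also be hard to locate.

We achieve both by attaching a second, larger box to every address. The large box at the special address holds the contents of all $N$ small boxes, and the other large boxes hold zero. The two polytopes at the special address then determine the point, while the remaining polytopes say nothing about where the special address is. Replacing each search by the search for a leaf of an $N$-ary tree gives the further factor $\log n/\log d$.

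\section{Discussion and Future Research}

\subsection{The Role of the VC Dimension}

In Yao's model, $\p=\np\cap\conp$ for all total functions~\cite{AUY}. Kane et al.\ asked whether a common principle lies behind this theorem and theirs. Theorem~\ref{thm:sep} shows that the equality is not a general feature of protocols that send examples. Theorem~\ref{thm:zpp} shows what short certificates do give for realizability problems, namely an efficient zero-error protocol. With binary labels, short proofs also force a finite VC dimension, and the resulting $\eps$-nets remove the need for coins.

\subsection{Open Questions}

\paragraph{Half-spaces.} Is the quadratic dependence on $d$ necessary when every constraint is one half-space? More generally, how does the complexity depend on the number of facets per constraint?

\paragraph{The last logarithm.} Which of Theorems~\ref{thm:lower} and~\ref{thm:upper} is tight?

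\paragraph{Multiclass characterizations.} Is there a combinatorial description of the multiclass problems in $\p$? Are bounded-error protocols stronger than zero-error ones for realizability?

\begin{thebibliography}{BKMS21}

\bibitem[ABK16]{ABK} S.~Aaronson, S.~Ben-David and R.~Kothari. Separations in query complexity using cheat sheets. In \emph{STOC}, 2016.

\bibitem[AKZ19]{AKZ} S.~Assadi, N.~Karpov and Q.~Zhang. Distributed and streaming linear programming in low dimensions. In \emph{PODS}, 2019.

\bibitem[AUY83]{AUY} A.~V.~Aho, J.~D.~Ullman and M.~Yannakakis. On notions of information transfer in VLSI circuits. In \emph{STOC}, 1983.

\bibitem[BG11]{BG} Y.~Brise and B.~G\"artner. Clarkson's algorithm for violator spaces. \emph{Computational Geometry}, 44, 2011.

\bibitem[BKMS21]{BKMS} M.~Braverman, G.~Kol, S.~Moran and R.~R.~Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547. Conference version in \emph{COLT}, 2021.

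\bibitem[CG88]{CG} B.~Chor and O.~Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM Journal on Computing}, 17, 1988.

\bibitem[Che26]{Che} A.~Chernikov. Proper sample compression schemes for VC classes. arXiv:2611.40502, 2026.

\bibitem[Cla95]{Cla} K.~L.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42, 1995.

\bibitem[CM96]{CM} B.~Chazelle and J.~Matou\v{s}ek. On linear-time deterministic algorithms for optimization problems in fixed dimension. \emph{Journal of Algorithms}, 21, 1996.

\bibitem[DDV10]{DDV} F.~Dav\`i, S.~Dziembowski and D.~Venturi. Leakage-resilient storage. In \emph{SCN}, 2010.

\bibitem[GPW17]{GPW} M.~G\"o\"os, T.~Pitassi and T.~Watson. Query-to-communication lifting for BPP. In \emph{FOCS}, 2017.

\bibitem[GW01]{GW} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25, 2001.

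\bibitem[KLMY19]{KLMY} D.~M.~Kane, R.~Livni, S.~Moran and A.~Yehudayoff. On communication complexity of classification problems. In \emph{COLT}, 2019. arXiv:1711.05893.

\bibitem[Pab24]{Pab} C.~Pabbaraju. Multiclass learnability does not imply sample compression. In \emph{ALT}, 2024.

\bibitem[VWW20]{VWW} S.~S.~Vempala, R.~Wang and D.~P.~Woodruff. The communication complexity of optimization. In \emph{SODA}, 2020. arXiv:1906.05832.

\end{thebibliography}

\appendix

\section{Technical Background}

\subsection{Helly's Theorem}

Helly's theorem states that a finite family of convex sets in $\R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection. We order $\R^d$ lexicographically and use the following standard consequence.

\begin{lemma}\label{lem:helly}
Let $C,K_1,\dots,K_s\subseteq\R^d$ be convex, and let $x$ be the least point of their intersection. Then $x$ is the least point of the intersection of $C$ with at most $d$ of the sets $K_i$.
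\end{lemma}

\begin{proof}
The set $C'=\{y\in C:y<x\}$ is convex, and $C',K_1,\dots,K_s$ have no common point. The subfamily given by Helly's theorem includes $C'$, because all the other sets contain $x$.
\end{proof}

\subsection{Inner Products}

A \emph{box} of length $m$ over a finite field $\F$ holds a pair in $\F^m\times\F^m$, called its \emph{contents}. Alice knows the first half and Bob the second. The \emph{value} of the box is the inner product of the two halves. To \emph{fill} a box with the value $z$ means to choose its contents uniformly among the pairs of value $z$. The next lemma is a form of the well-known discrepancy bound for inner products (see~\cite{CG}).

\begin{lemma}\label{lem:box}
Fill $u$ boxes of length $m\ge2u+2$ over $\F$ independently, with arbitrary fixed values. Let $x$ be the list of Alice's halves and $y$ the list of Bob's. For all functions $F,G$ with values in $[0,1]$,
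\[
\bigl|\E[F(x)G(y)]-\bar F\,\bar G\bigr|\le 2^{u+2-m/2},
\]
where $\bar F$ and $\bar G$ are the averages of $F$ and $G$ over uniform arguments.
\end{lemma}

\begin{proof}
Let $q=|\F|$, let $z_1,\dots,z_u$ be the values, and let $\chi$ be a nontrivial additive character of $\F$. The indicator that all boxes have the prescribed values is
\[
Z(x,y)=q^{-u}\sum_{\lambda\in\F^u}\chi\Bigl(\sum_{i}\lambda_i\bigl(\langle x_i,y_i\rangle-z_i\bigr)\Bigr).
\]
If $\lambda_i\ne0$, then the matrix with entries $\chi(\lambda_i\langle x_i,y_i\rangle)$ has orthogonal rows and operator norm $q^{m/2}$. Fixing the other boxes, we see that the uniform average of $F(x)G(y)$ times any summand with $\lambda\neq0$ has modulus at most $q^{-m/2}$.

Put $\theta=q^{u-m/2}\le2^{u-m/2}\le1/2$. The uniform average of $q^uFGZ$ is thus within $\theta$ of $\bar F\bar G$, and that of $q^uZ$ is within $\theta$ of $1$. Their ratio is $\E[FG]$, and it is within $2\theta/(1-\theta)\le4\theta$ of $\bar F\bar G$.
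\end{proof}

\section{A Protocol for Convex Feasibility}\label{app:upper}

This appendix proves Theorem~\ref{thm:upper}.

\subsection{Removing Degeneracy}

The parties agree in advance on a finite system of defining linear inequalities for every polytope, and on a linear order of all pairs (polytope, owner). Each party deletes repetitions from its list. Alice sends one polytope $P_0$. Let $P_1,\dots,P_s$, with $s\le2n$, be the remaining polytopes in the agreed order.

Let $P_i^\eps$ be obtained by adding $\eps^i$ to the right-hand side of every inequality $\langle a,x\rangle\le b$ of $P_i$. Call $Q\subseteq[s]$ \emph{feasible} if $P_0\cap\bigcap_{i\in Q}P_i^\eps$ is nonempty. In that case let $x_Q$ be the least point of this set, and put
\begin{align*}
\viol(Q)&=\{i\in[s]:x_Q\notin P_i^\eps\},\\
\tight(Q)&=\{i\in Q:\text{some inequality of $P_i^\eps$ is tight at $x_Q$}\}.
\end{align*}
If $Q$ is infeasible, put $\viol(Q)=\emptyset$.

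The point $x_Q$ is a vertex, so it solves one of finitely many nonsingular linear systems. The coordinates of each such solution have the form $c_0+\sum_{i\in Q}c_i\eps^i$. All the notions above are therefore determined by the signs of finitely many polynomials in $\eps$. We take $\eps>0$ so small that each sign is that of the lowest nonzero coefficient. This has three consequences.
\begin{itemize}
\item The signs depend only on the polytopes involved and on their relative order. So a party that knows the polytopes in $Q$ can decide whether $Q$ is feasible, find $\tight(Q)$, and find its own members of $\viol(Q)$. It needs neither $\eps$ nor the numbering.
\item By compactness of $P_0$, the set $[s]$ is feasible if and only if the original polytopes have a common point.
\item If $i\notin Q$, then no inequality of $P_i^\eps$ is tight at $x_Q$, since the coefficient of $\eps^i$ in its slack is $1$.
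\end{itemize}

\begin{lemma}\label{lem:interval}
Let $Q$ be feasible and let $D=\tight(Q)$. Then $|D|\le d$ and $x_D=x_Q$. Moreover, a set $Q'$ is feasible with $\tight(Q')=D$ if and only if $D\subseteq Q'$ and $Q'\cap\viol(D)=\emptyset$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:helly}, $x_Q=x_{D'}$ for some $D'\subseteq Q$ of size at most $d$. No index outside $D'$ is tight at this point, so $D\subseteq D'$. If $x_D<x_Q$, then a short step from $x_Q$ towards $x_D$ gives a smaller point that satisfies all constraints of $Q$. Hence $x_D=x_Q$.

If $Q'$ is feasible with $\tight(Q')=D$, then $x_{Q'}=x_D$ by the first part, so $Q'$ contains $D$ and avoids $\viol(D)$. Conversely, these two conditions imply that $Q'$ is feasible and $x_{Q'}=x_D$. The indices tight at this point are exactly those of $D$.
\end{proof}

The next lemma is the sampling lemma of~\cite{GW}, for independent coins.

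\begin{lemma}\label{lem:sampling}
Let $Q$ contain each $i\in[s]$ independently with probability $p_i$. Then
\[
\E\sum_{i\in\viol(Q)}p_i\le d+1 .
\]
\end{lemma}

\begin{proof}
Let $V_i$ be the event $i\in\viol(Q\setminus\{i\})$. It is implied by $i\in\viol(Q)$, and it is independent of the event $i\in Q$. So the expectation is at most
\[
\sum_ip_i\Pr[V_i]=\E\,\bigl|\{i\in Q:V_i\text{ holds}\}\bigr|.
\]
If $Q$ is feasible, every index counted on the right is in $\tight(Q)$, by Lemma~\ref{lem:interval}. If $Q$ is infeasible, every such index lies in every infeasible subset of $Q$, and by Helly's theorem one of these subsets has size at most $d+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $h=\lceil\log(2n)\rceil$. The owner of $P_i$ keeps a probability $p_i$ and tosses all coins for $i$.

\begin{framed}
\begin{enumerate}
\item Set $p_i=2^{-h}$ for all $i$. Put each $i$ in the pool $Q$ with probability $p_i$, and send the polytopes in the pool.
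\item Repeat the following round.
\begin{enumerate}
\item If $Q$ is infeasible, output that there is no common point.
\item If neither party has an index in $\viol(Q)$, output that there is a common point.
\item Double $p_i$ for every $i\in\viol(Q)$.
\item For every $i\in\tight(Q)\cup\viol(Q)$, decide afresh, with probability $p_i$, whether $i$ is in the pool. Announce the decisions for $\tight(Q)$, and send the polytopes that enter the pool.
\end{enumerate}
\end{enumerate}
\end{framed}

Both outputs are correct whenever they are given. Every $p_i$ is a power of two, and an index with $p_i=1$ is in the pool and is not violated. So the probabilities never exceed $1$.

\paragraph{The number of rounds.}
There is a set $D^*$ of at most $d+1$ indices that meets every nonempty set $\viol(Q)$. If $[s]$ is infeasible, take an infeasible set given by Helly's theorem. Otherwise take $D^*=\tight([s])$. Indeed, if $\viol(Q)$ avoids $D^*$, then $x_Q\ge x_{D^*}=x_{[s]}\ge x_Q$, so $\viol(Q)$ is empty.

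Every round but the last therefore doubles a probability in $D^*$. Each probability is doubled at most $h$ times, so there are at most $(d+1)h+1$ rounds.

\paragraph{The cost of a round.}
Call the sequence of sets $\tight(Q)$ in the earlier rounds the \emph{history}. It determines the probabilities $p_i$. We claim that at the start of a round, given the history, the pool contains each $i$ independently with probability $p_i$.

This is true in the first round. Suppose that it is true in some round, and condition further on $Q$ being feasible with $\tight(Q)=D$. By Lemma~\ref{lem:interval}, this event depends only on the coins of $D\cup\viol(D)$. The other coins keep their joint distribution, and step (d) replaces exactly the coins of $D\cup\viol(D)$. This proves the claim.

By Lemma~\ref{lem:sampling}, a round sends at most $2(d+1)$ polytopes in expectation. It also sends $O(d)$ bits, and one more bit per polytope to indicate that the list continues. The first pool has expected size at most $1$. The total expected cost is $O(d^2h)=O(d^2\log n)$. \qed

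\section{Realizability Problems: Proofs}\label{app:real}

\subsection{Proof of Theorem~\ref{thm:sep}}

Let $\cX$ be the set of polytopes in $\R^2$ with rational vertices, and let $\cY=\Q^2\cup\{\mathsf{in}\}$. For $v\in\Q^2$ define
\[
h_v(P)=\begin{cases}\mathsf{in}&\text{if }v\in P,\\ v&\text{if }v\notin P,\end{cases}
\qquad\text{and let}\qquad \cH=\{h_v:v\in\Q^2\}.
\]
The least common point of finitely many members of $\cX$, if it exists, is rational. So a sample with all labels $\mathsf{in}$ is realizable exactly when its polygons have a common point. The lower bound now follows from Theorem~\ref{thm:det}, with $\lfloor n/2\rfloor$ polygons per party.

A proof consists of two examples, which specify a point $v$ as follows. If one of them has a label in $\Q^2$, then $v$ is the first such label. Otherwise $v$ is the least common point of the two polygons, and the proof is rejected if there is none. Each party accepts if $h_v$ fits its sample. An accepted input is realizable. Conversely, a realizable input either has a label in $\Q^2$, which names the only hypothesis that can fit it, or has a proof by Lemma~\ref{lem:helly}.

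A non-realizable sample with a label $v\in\Q^2$ contains an example that $h_v$ does not fit, and so has a non-realizable subsample of size at most two. If all labels are $\mathsf{in}$, Helly's theorem gives one of size at most three. A refutation lists this subsample and the owner of each example. Each party checks that the subsample is not realizable and that it holds the examples attributed to it. \qed

\subsection{Proof of Theorem~\ref{thm:zpp}}

\paragraph{$\zpp\subseteq\np\cap\conp$.}
Consider a zero-error protocol of expected cost at most $T(n)$. Every input has a transcript of length at most $T(n)$ that occurs with positive probability. We use it, with padding, as the proof or refutation. Since the coins are private, the probability of a transcript is a product of one factor for each party. Each party checks that its own factor is positive and that the transcript has the claimed output. If both accept, then the transcript occurs with positive probability, so its output is correct.

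\paragraph{Short refutations give small obstructions.}
The following argument is adapted from~\cite{KLMY}. Suppose that $\cH$ has refutations of length $T(n)=\mathrm{polylog}(n)$, and let $S$ be a minimal non-realizable sample, of size $k$. For each $J\subseteq S$ of size $\lfloor k/2\rfloor$, the input $(J,S\setminus J)$ has a refutation.

Distinct sets $J,J'$ have distinct refutations. Otherwise the input $(J,S\setminus J')$, which also has size $k$, would be refuted, although it misses an example of $S$ and is realizable. Hence $\binom{k}{\lfloor k/2\rfloor}\le(k+2)^{T(k)}$, which bounds $k$.

We may therefore fix a constant $k\ge1$ such that every non-realizable sample has a non-realizable subsample of size at most $k$.

\paragraph{$\np\cap\conp\subseteq\zpp$.}
Let $\mathsf A,\mathsf B$ verify proofs of length $T(n)=\mathrm{polylog}(n)$. The parties first exchange the sizes of their samples. If one sample is empty, the other party announces the answer. Otherwise they choose $q=O(\log^2n)$ such that
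\begin{equation}\label{eq:q}
2\,(n+2)^{T(2qk)}\,(4/5)^q\le 1/2 .
\end{equation}
Each party gives weight $1$ to every ordered $k$-tuple of its examples, with repetitions allowed. They then repeat the following round.
\begin{enumerate}
\item Each party draws $q$ tuples independently in proportion to their weights, and sends these $qk$ examples.
\item If the $2qk$ examples are not realizable, the parties output ``non-realizable''. Otherwise they choose a proof $\Pi$ for these examples by a fixed rule.
\item A tuple of Alice is \emph{covered} by $\Pi$ if its entries appear in some sample $S'$ of size $qk$ for which $\mathsf A(S',\Pi)$ holds. The same is defined for Bob, with $\mathsf B$. The round \emph{succeeds} if, for each party, the uncovered tuples have at most a fifth of that party's total weight. In that case the parties double the weights of their uncovered tuples.
\end{enumerate}
After more than $5k\log n$ successful rounds, they output ``realizable''.

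To prove correctness, suppose that the input is not realizable. Then some tuple of Alice and some tuple of Bob are jointly non-realizable. They cannot both be covered by $\Pi$, since $\Pi$ would then be accepted on a non-realizable input of size $2qk$. Each successful round thus multiplies the product of their weights by at least $2$, and multiplies each party's total weight by at most $6/5$. After $r$ successful rounds,
\[
2^r\le n^{2k}(6/5)^{2r},
\]
so $r\le5k\log n$. Hence the output is never wrong.

To bound the cost, note that the input admits at most $(n+2)^{T(2qk)}$ candidate proofs. Fix a candidate and a party for which it leaves more than a fifth of the weight uncovered. It covers all $q$ tuples drawn by that party with probability at most $(4/5)^q$. The chosen proof covers all the drawn tuples, so by~\eqref{eq:q} each round succeeds or ends the protocol with probability at least $1/2$. The expected cost is $O(qk^2\log n)=\mathrm{polylog}(n)$. \qed

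\section{Lower Bounds for Convex Feasibility}\label{app:lower}

Both lower bounds use two lemmas. The first turns sets of words into polytopes, and the second turns protocols into query algorithms.

\subsection{From Words to Polytopes}

Let $\Gamma$ be a finite alphabet. Suppose that every letter $c$ comes with a point $\phi(c)\in\Q^k$ and an affine function $f_c:\R^k\to\R$ with rational coefficients. Put
\[
\Delta(c,c')=f_c(\phi(c'))-f_{c'}(\phi(c')).
\]
We consider words of length $RL$, whose positions are divided into $R$ consecutive \emph{blocks} of length $L$.

\begin{lemma}[Embedding]\label{lem:embed}
There is a map $\Psi:\Gamma^{RL}\to\Q^{k+3R-2}$ with the following property. Let $w$ be a word, and let $A_1,B_1,\dots,A_R,B_R$ be sets of words. Suppose that whenever a word $w'$ first differs from $w$ at a position $r$ in block $j$,
\begin{equation}\label{eq:signs}
w'\in A_j\ \Longrightarrow\ \Delta(w_r,w'_r)>0,
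\qquad
w'\in B_j\ \Longrightarrow\ \Delta(w_r,w'_r)<0 .
\end{equation}
If the $2R$ polytopes $\conv\,\Psi(A_j)$ and $\conv\,\Psi(B_j)$ have a common point, then $w\in A_R$.
\end{lemma}

\begin{proof}
The map has three groups of coordinates.

\emph{Shared coordinates.} For a small rational $\delta>0$, put
\[
p(w)=\sum_{r=1}^{RL}\delta^r\phi(w_r)\in\Q^k,
\qquad
g_{w,r}(v)=f_{w_r}\Bigl(\delta^{-r}\Bigl(v-\sum_{i<r}\delta^i\phi(w_i)\Bigr)\Bigr).
\]
The affine function $g_{w,r}$ depends only on the first $r$ letters of $w$. If $w'$ agrees with $w$ before position $r$, then $g_{w,r}(p(w'))=f_{w_r}(\phi(w'_r))+O(\delta)$. Applying this also with $w'$ in place of $w$ gives
\begin{equation}\label{eq:diff}
g_{w,r}(p(w'))-g_{w',r}(p(w'))=\Delta(w_r,w'_r)+O(\delta).
\end{equation}
There are finitely many words. So we can fix $\delta$ such that the left side of~\eqref{eq:diff} has the sign of $\Delta(w_r,w'_r)$ whenever the latter is nonzero.

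\emph{One height per block.} For a small rational $\kappa>0$ and each $j\le R$, put
\[
\xi_j(w)=\sum_{r\in\text{block }j}\kappa^r\,g_{w,r}(p(w)).
\]

\emph{Tags.} Number the elements of $\Gamma^L$ by distinct integers. For $j<R$, let $\nu_j(w)$ be the number of the $j$th block of $w$, and call $(\nu_j(w),\nu_j(w)^2)$ its tag.

Let $\Psi(w)$ consist of $p(w)$, the $R$ heights and the $R-1$ tags. On the target space, with shared coordinates $v$ and heights $\xi_1,\dots,\xi_R$, consider the affine function
\[
F_{w,j}=\sum_{r\in\text{block }j}\kappa^r\,g_{w,r}(v)-\xi_j .
\]
Its value at the image of a word $w'$ is
\[
F_{w,j}(\Psi(w'))=\sum_{r\in\text{block }j}\kappa^r\bigl(g_{w,r}(p(w'))-g_{w',r}(p(w'))\bigr).
\]
Every term that precedes the first difference between $w$ and $w'$ is exactly zero. So the sum vanishes if the two words agree on the first $j$ blocks. We fix $\kappa$ so small that, for all $w,w',j$, the first nonzero term determines the sign of the sum. Then, if the first difference is at a position $r$ in block $j$ and $\Delta(w_r,w'_r)\ne0$, the sum has the sign of $\Delta(w_r,w'_r)$.

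Now assume~\eqref{eq:signs}, and let $z$ be a common point. We prove by induction on $j\le R$ that every representation of $z$ as a convex combination of points $\Psi(w')$ uses only words that agree with $w$ before block $j$. For $j=1$ there is nothing to prove.

Suppose that it holds for $j$. A representation by words of $A_j$ gives $F_{w,j}(z)\ge0$, and one by words of $B_j$ gives $F_{w,j}(z)\le0$. So $F_{w,j}(z)=0$, and the representation by $A_j$ uses only words that also agree with $w$ on block $j$. If $j<R$, it follows that $z$ has the same $j$th tag as $w$. A point of a parabola is not a convex combination of other points of the parabola. Hence every representation of $z$ uses only words with this tag, which is the statement for $j+1$.

For $j=R$, the same argument shows that the representation by $A_R$ uses only $w$. Thus $w\in A_R$.
\end{proof}

\subsection{From Protocols to Query Algorithms}

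A \emph{query problem} has a finite set of \emph{secrets} and a finite set $I$ of \emph{indices}. Each secret has an \emph{answer} in $\{0,1\}$ and gives a \emph{response} to each index. A query algorithm asks for responses adaptively and then guesses the answer.

An \emph{encoding} of the problem uses a fixed finite set of \emph{small} boxes and a fixed finite set of \emph{large} boxes. It is defined for every common length $m$ of the boxes. The small boxes are over one field, and the large boxes are over another field, which may depend on $m$. Given a secret $\sigma$, an input is generated in three steps.
\begin{enumerate}
\item Fill the small boxes independently, with values determined by $\sigma$.
\item Fill the large boxes independently, with values determined by $\sigma$ and by the contents of the small boxes.
\item For each $i\in I$, give each party a polytope in $\R^d$ that is determined by its halves of a fixed set $O(i)$ of boxes.
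\end{enumerate}
We require two properties.
\begin{itemize}
\item[(E1)] The polytopes have a common point if and only if the answer of $\sigma$ is $0$.
\item[(E2)] Suppose that two secrets give the same responses to all indices in a set $J$. Then there is a set $O\supseteq\bigcup_{i\in J}O(i)$ of boxes such that each small box in $O$ has the same value under both secrets, and the value of each large box in $O$ is, under both secrets, the same function of the contents of the small boxes in $O$.
\end{itemize}

\begin{lemma}[Simulation]\label{lem:sim}
Suppose that a query problem with $|I|\le n$ has an encoding in $\R^d$. Suppose also that convex feasibility with parameters $(d,n)$ has a randomized $(t,M)$-protocol with error at most $\gamma$ on every input that the encoding can produce. Then the query problem has a randomized algorithm that makes at most $t$ queries and has error at most $\gamma$ on every secret.
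\end{lemma}

\begin{proof}
Pad the lists to length $n$ by repeating polytopes. The \emph{index} of a transmitted polytope is the first $i\in I$ under which the sender holds it. An \emph{action} is either the index of a transmitted polytope or the output. Let
\[
p^m_\sigma(i_1,\dots,i_r;\alpha)
\]
be the probability that the first $r+1$ actions are $i_1,\dots,i_r,\alpha$, when the input is generated from $\sigma$ with boxes of length $m$. Let $u$ be the total number of boxes, and let $m\ge2u+2$.

\emph{Claim.} If $\sigma$ and $\sigma'$ give the same responses to $i_1,\dots,i_r$, then
\[
\bigl|p^m_\sigma(i_1,\dots,i_r;\alpha)-p^m_{\sigma'}(i_1,\dots,i_r;\alpha)\bigr|\le2^{M+u+5-m/2}.
\]

It suffices to prove the claim for a deterministic protocol. Let $O$ be the set given by (E2) for $J=\{i_1,\dots,i_r\}$. The contents of $O$ have the same distribution under both secrets, and we condition on them. This fixes both parties' polytopes with indices in $J$. The small boxes outside $O$ are still filled independently with their prescribed values, because the values of the large boxes in $O$ do not depend on them.

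Split the event according to the string of bits sent before the action $\alpha$. There are fewer than $2^{M+1}$ such strings. For each string, all messages before $\alpha$ are determined. The corresponding event says that each party produces its prescribed messages and indices. So its indicator is a product $FG$, where $F$ depends on Alice's halves outside $O$, and $G$ on Bob's.

Condition on the small boxes outside $O$, and apply Lemma~\ref{lem:box} to the large boxes outside $O$. Up to an error of $2^{u+2-m/2}$, this replaces $F$ and $G$ by their averages over uniform halves of these large boxes. The result is a product of a function of Alice's small halves and a function of Bob's. Apply Lemma~\ref{lem:box} again, now to the small boxes outside $O$. We find that $\E[FG]$ is within $2^{u+3-m/2}$ of $\bar F\bar G$, which is the same for both secrets. Summing over the strings of bits proves the claim.

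There are finitely many secrets and sequences of actions. So, along a subsequence of values of $m$, all the numbers $p^m_\sigma(\cdot)$ converge to limits $p_\sigma(\cdot)$. By the claim, $p_\sigma(i_1,\dots,i_r;\alpha)$ depends on $\sigma$ only through the responses to $i_1,\dots,i_r$. The limits also satisfy
\[
\sum_\alpha p_\sigma(i_1,\dots,i_r;\alpha)=p_\sigma(i_1,\dots,i_{r-1};i_r),
\]
where the right side is $1$ for $r=0$.

We define the query algorithm as follows. Having queried $i_1,\dots,i_r$, it takes the action $\alpha$ with probability
\[
\frac{p_\sigma(i_1,\dots,i_r;\alpha)}{p_\sigma(i_1,\dots,i_{r-1};i_r)},
\]
which it can compute from the responses. The ratios telescope, so its actions have the limiting distribution of the protocol's actions. In particular it makes at most $t$ queries, and by (E1) it errs with probability at most $\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}\label{sec:plane}

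\paragraph{The query problem.}
A secret is an ordering $(\pi_1,\dots,\pi_n)$ of $[n]$ together with a bit $s$, which is the answer. The index set is $[n]$. The response to $\pi_r$ is the prefix $(\pi_1,\dots,\pi_r)$, together with $s$ if $r=n$.

An algorithm that never errs needs $n$ queries in the worst case. Indeed, follow any run of positive probability in which the $r$th distinct query is answered as $\pi_r$. If the run has fewer than $n$ queries, then it does not query $\pi_n$, and it has positive probability for both values of $s$.

By Lemma~\ref{lem:sim} with $\gamma=0$, it remains to encode this problem in the plane.

\paragraph{The boxes.}
Fix a prime $q>n$, and regard $0,1,\dots,n$ as elements of $\F_q$. A \emph{node} is a sequence of at most $n-1$ distinct elements of $[n]$. Each node $u$ has a small box $(a_u,b_u)$ over $\F_q$, and there are no large boxes. The node $(\pi_1,\dots,\pi_{r-1})$ has the value $\pi_r$ if $r<n$, and the value $s$ if $r=n$. All other nodes have the value $0$.

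Let $O(i)$ consist of the boxes of the nodes that do not contain $i$. Their values are determined by the response to $i$, so (E2) holds.

\paragraph{The polygons.}
The alphabet consists of two disjoint copies of $\F_q^m$, which we call Alice's letters and Bob's letters. Identify the letters with distinct integers, and put $\phi(c)=c$ and
\[
f_c(v)=\begin{cases}2cv-c^2&\text{for Alice's letters},\\ c^2-2cv&\text{for Bob's letters}.\end{cases}
\]
Then $\Delta(c,c')=-(c-c')^2$ for two letters of Alice, and $\Delta(c,c')=(c-c')^2$ for two letters of Bob. Lemma~\ref{lem:embed} with $k=R=1$ and $L=2n$ gives a map $\Psi$ into $\Q^2$.

Consider words $(\alpha_1,\beta_1,\dots,\alpha_n,\beta_n)$ in which the $\alpha_r$ are Alice's letters and the $\beta_r$ are Bob's. Put $z_r=\langle\alpha_r,\beta_r\rangle$. Call the word \emph{accepting} if $z_1,\dots,z_{n-1}$ are distinct elements of $[n]$ and $z_n=0$. Its $r$th node is $u_r=(z_1,\dots,z_{r-1})$. Define
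\begin{align*}
A(i)&=\{\text{accepting words with }\alpha_r=a_{u_r}\text{ for all $r$ such that }i\notin u_r\},\\
B(i)&=\{\text{accepting words with }\beta_r=b_{u_r}\text{ for all $r$ such that }i\notin u_r\}.
\end{align*}
Alice's $i$th polygon is $\conv\,\Psi(A(i))$, and Bob's is $\conv\,\Psi(B(i))$. Each depends only on its owner's halves of $O(i)$.

\paragraph{Verifying (E1).}
Let $w$ be the word that lists the contents of the boxes at the nodes $(\pi_1,\dots,\pi_{r-1})$, for $r=1,\dots,n$. If $s=0$, then $w$ lies in all the sets, and $\Psi(w)$ is a common point.

Conversely, suppose that there is a common point. Let $i=\pi_n$, which appears in none of these $n$ nodes. A word in $A(i)$ that agrees with $w$ before $\alpha_r$ has the $r$th node $(\pi_1,\dots,\pi_{r-1})$, so it agrees with $w$ at $\alpha_r$. Its first difference from $w$, if there is one, is therefore at a letter of Bob, where $\Delta>0$. In the same way, a word in $B(i)$ first differs from $w$ at a letter of Alice, where $\Delta<0$. Lemma~\ref{lem:embed} gives $w\in A(i)$. So $w$ is accepting, and $s=0$. \qed

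\subsection{Proof of Theorem~\ref{thm:lower}}

Assume first that $d\ge109$. Put
\[
N=R=\Bigl\lfloor\frac{d-1}{6}\Bigr\rfloor\ge18,
\qquad
L=\lfloor\log_Nn\rfloor-1 .
\]
Since $n\ge d^2\ge N^2$, we have $L\ge\max\{1,\tfrac13\log_Nn\}$. Also $RN^L\le n$.

\paragraph{The query problem.}
A secret consists of a path $\pi^j\in[N]^L$ and a bit $s_j$ for each $j\in[R]$. The answer is $s_1\oplus\dots\oplus s_R$. An index is a pair $(j,\pi)\in[R]\times[N]^L$. Its response is the length of the longest common prefix of $\pi$ and $\pi^j$, together with $s_j$ if $\pi=\pi^j$.

\begin{lemma}\label{lem:query}
Every randomized algorithm for this problem with error at most $1/3$ makes more than $RLN/18$ queries in the worst case.
\end{lemma}

\begin{proof}
Consider a deterministic algorithm with $t\le RLN/18$ queries, and a uniformly random secret. For each $j$, the responses so far reveal a prefix of $\pi^j$. Let the \emph{gain} of a query be the amount by which it lengthens that prefix.

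Fix the bits $s_j$. Then the sequence of gains determines the whole run. Indeed, if a query departs from the known prefix, its response is already known. Otherwise the length in its response is the known length plus the gain.

If all $R$ secret paths are queried, then the gains sum to $RL$ and determine these paths. There are at most $\binom{t+RL}{RL}$ such sequences of gains. Since $t+RL\le RLN/9$, all secret paths are queried with probability at most
\[
\binom{t+RL}{RL}N^{-RL}\le\Bigl(\frac{e(t+RL)}{RLN}\Bigr)^{RL}\le\frac e9<\frac13 .
\]
In every other case, flipping the bit of the first unqueried path changes the answer and leaves the run unchanged. So the algorithm is correct with probability at most $\frac12+\frac{e}{18}<\frac23$. Averaging gives the same bound for randomized algorithms.
\end{proof}

We now encode the problem in dimension $3N+3R+1\le d$.

\paragraph{The boxes.}
A \emph{node} is a pair $(j,u)$, where $j\in[R]$ and $u\in[N]^\ell$ for some $1\le\ell\le L$. It is \emph{special} if $u$ is a prefix of $\pi^j$. Its \emph{siblings} are the $N$ nodes obtained by varying the last entry of $u$, including the node itself.

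Each node has a small box $(a_{j,u},b_{j,u})$ over $\F_2$. Its value is $1$ if the node is special, and $0$ otherwise.

A \emph{table} consists of $N$ pairs $(a_i,b_i)\in\F_2^m\times\F_2^m$ and one bit. Identify the set of tables with a field $\F$ of size $2^{2Nm+1}$. Each node also has a large box $(x_{j,u},y_{j,u})$ over $\F$. If the node is not special, the value of this box is $0$. If it is special, the value is the table that lists the contents of the small boxes of its siblings. The bit of this table is $s_j$ when $u$ has length $L$, and $0$ otherwise.

Let $O(j,\pi)$ consist of both boxes of each node $(j,\pi_{\le\ell})$, for $\ell\le L$.

To verify (E2), take the boxes of the queried paths, and add the small boxes of all siblings of the special nodes on these paths. The responses determine which nodes on these paths are special. They therefore determine the values of all these small boxes, since exactly one sibling of a special node is special. Each large box in the set has either the value $0$ or a table formed from small boxes in the set. The bit of that table is $0$ or is part of a response.

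\paragraph{The alphabet.}
A table is \emph{valid} if exactly one of its pairs has inner product $1$. The letters are the pairs $c=(x,y)\in\F^m\times\F^m$ whose inner product is a valid table. We write $x(c),y(c)$ for the two halves of $c$, and $(a_i(c),b_i(c))$ for the pairs of its table. We write $s(c)$ for the bit of the table, and $\iota(c)$ for the index of its pair with inner product $1$.

Identify the elements of $\F_2^m$, and those of $\F^m$, with distinct integers. For integers $a,b$ let
\[
\psi(a,b)=(a,\,b,\,b^2-a^2),
\qquad
\lambda_{a,b}(v_1,v_2,v_3)=v_3+2av_1-2bv_2+b^2-a^2 .
\]
Then $\lambda_{a,b}(\psi(a',b'))=(b'-b)^2-(a'-a)^2$. Define
\[
\phi(c)=\bigl(\psi(x(c),y(c)),\ \psi(a_1(c),b_1(c)),\ \dots,\ \psi(a_N(c),b_N(c))\bigr)\in\Q^{3N+3}.
\]
Let $K$ be an integer larger than $(x-x')^2$ for all $x,x'\in\F^m$. For $i=\iota(c)$ and $v^0,\dots,v^N\in\R^3$, put
\[
f_c(v^0,v^1,\dots,v^N)=K\,\lambda_{a_i(c),b_i(c)}(v^i)+\lambda_{x(c),y(c)}(v^0).
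\]
Since $f_{c'}(\phi(c'))=0$, we obtain
\begin{equation}\label{eq:delta}
\begin{split}
\Delta(c,c')={}&K\bigl[(b_i(c')-b_i(c))^2-(a_i(c')-a_i(c))^2\bigr]\\
&+(y(c')-y(c))^2-(x(c')-x(c))^2 .
\end{split}
\end{equation}

\begin{lemma}\label{lem:letters}
Let $c'\ne c$ be letters and let $i=\iota(c)$. Suppose that $a_i(c')=a_i(c)$, and that $\iota(c')=i$ implies $x(c')=x(c)$. Then $\Delta(c,c')>0$. Under the same assumptions with $b,y$ in place of $a,x$, we have $\Delta(c,c')<0$.
\end{lemma}

\begin{proof}
If $b_i(c')\ne b_i(c)$, then the first line of~\eqref{eq:delta} is at least $K$, and the second is greater than $-K$. Otherwise the two tables have the same $i$th pair, whose inner product is $1$. Then $\iota(c')=i$, so $x(c')=x(c)$. As $c'\neq c$, we get $\Delta(c,c')=(y(c')-y(c))^2>0$. The second statement is symmetric.
\end{proof}

\paragraph{The polytopes.}
Apply Lemma~\ref{lem:embed} with $k=3N+3$ to get a map $\Psi$ into $\Q^{3N+3R+1}$. Write $w_{j,\ell}$ for the $\ell$th letter in block $j$ of a word $w$. Call $w$ \emph{accepting} if the bits $s(w_{j,\ell})$ have an even sum.

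Let $A(j,\pi)$ be the set of accepting words $w$ that satisfy the following two conditions for every $\ell\le L$.
\begin{enumerate}
\item[(a)] If $\iota(w_{j,h})=\pi_h$ for all $h<\ell$, then $a_{\pi_\ell}(w_{j,\ell})=a_{j,\pi_{\le\ell}}$.
\item[(b)] If $\iota(w_{j,h})=\pi_h$ for all $h\le\ell$, then $x(w_{j,\ell})=x_{j,\pi_{\le\ell}}$.
\end{enumerate}
Define $B(j,\pi)$ in the same way, with $b,y$ in place of $a,x$. For the index $(j,\pi)$, Alice receives $\conv\,\Psi(A(j,\pi))$ and Bob receives $\conv\,\Psi(B(j,\pi))$. Each polytope depends only on its owner's halves of $O(j,\pi)$.

\paragraph{Verifying (E1).}
Let $w$ be the word in which $w_{j,\ell}$ is the contents of the large box at the special node $(j,\pi^j_{\le\ell})$. Its tables are valid, $\iota(w_{j,\ell})=\pi^j_\ell$, and $w$ is accepting exactly when the answer is $0$.

The word $w$ satisfies (a) and (b) for every index $(j,\pi)$. The premise of (a) says that $(j,\pi_{\le\ell})$ is a sibling of the special node at that depth, so its small box is recorded in the table of $w_{j,\ell}$. The premise of (b) says that it is the special node itself. The same holds for Bob's conditions. So if the answer is $0$, then $\Psi(w)$ is a common point of all the polytopes.

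Conversely, suppose that there is a common point. We apply Lemma~\ref{lem:embed} with $A_j=A(j,\pi^j)$ and $B_j=B(j,\pi^j)$. Let $w'\in A_j$ first differ from $w$ at the $\ell$th position of block $j$. Put $c=w_{j,\ell}$, $c'=w'_{j,\ell}$ and $i=\iota(c)=\pi^j_\ell$.

The earlier letters of the two words agree, so the premise of (a) holds for $w'$. This gives $a_i(c')=a_i(c)$. If also $\iota(c')=i$, then (b) gives $x(c')=x(c)$. By Lemma~\ref{lem:letters}, $\Delta(c,c')>0$. The same argument gives $\Delta(c,c')<0$ for $w'\in B_j$. Thus~\eqref{eq:signs} holds, and $w\in A_R$. So $w$ is accepting and the answer is $0$.

\paragraph{Conclusion.}
By Lemmas~\ref{lem:sim} and~\ref{lem:query}, every $(t,M)$-protocol with error at most $1/3$ satisfies
\[
t>\frac{N^2L}{18}\ge\frac{N^2\log n}{54\log N}=\Omega\Bigl(\frac{d^2\log n}{\log d}\Bigr).
\]

\paragraph{Small dimensions.}
For $2\le d<109$ it suffices to prove $t=\Omega(\log n)$. We use the planar encoding of Appendix~\ref{sec:plane}, with a uniformly random secret, and consider a query algorithm.

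Let $U$ be the number of indices that have not yet appeared in a response. Initially $U=n$. Given the responses, the order of these indices is uniform. A query to any other index leaves $U$ unchanged. A query to one of them replaces $U$ by a uniform element $U'$ of $\{0,\dots,U-1\}$, and then
\[
\E\,\frac1{\sqrt{U'+1}}\le\frac{2}{\sqrt U}\le\frac{3}{\sqrt{U+1}} .
\]
After $t$ queries we therefore have $\Pr[U=0]\le3^t/\sqrt{n+1}$. While $U>0$, the answer is uniform given the responses. So an error of at most $1/3$ requires $\Pr[U=0]\ge1/3$. This gives $t\ge\max\{1,\ \tfrac12\log_3(n+1)-1\}$, and Lemma~\ref{lem:sim} transfers the bound to protocols. \qed

\end{document}
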